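# On Concave Lower Bounds for Singular Values and Low Rank Matrices in Convex Sets

Claude

*Autonomous unpublished manuscript*

We prove that every nonempty convex set $K$ of real $m\times n$ matrices contains a matrix of rank at most $4000\,(\mathbb E\operatorname{dist}(G,K)^2)^{1/2}$, where $G$ is a standard Gaussian matrix and distance is measured in the Frobenius norm. The bound does not involve $m$ or $n$, and it is optimal up to the constant. It follows that a concave lower bound for the $\kappa$th singular value is positive on a set of Gaussian measure at most $e^{-c\kappa^2}$, with $c>0$ absolute. The order $\kappa^2$ is attained. We also show that, for fixed $n\ge2$ and $h\to\infty$, it takes $h^{\lfloor n^2/4\rfloor/2+o(1)}$ concave lower bounds for their maximum to approximate the smallest singular value within a factor of four on the $n\times n$ matrices with condition number at most $h$.

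*Keywords:* singular value, concave minorant, low rank matrix, Gaussian measure, condition number.

## 1. Introduction

Let $\sigma_\kappa(A)$ be the $\kappa$th largest singular value of $A\in\mathbb R^{m\times n}$. The constraint $\sigma_\kappa(A)>t$ keeps $A$ away from the matrices of rank less than $\kappa$. It is not convex, and the usual way to obtain a convex sufficient condition is to replace $\sigma_\kappa$ by a *concave minorant*, that is, a concave function $\varphi\le\sigma_\kappa$. We study how much must be lost in this replacement.

Our starting point is the paper of Qi and Womersley [13]. They show that the sum $f_\kappa$ of the $\kappa$ largest singular values is the support function of the set $\Phi_\kappa$ of matrices whose singular values are at most one and sum to $\kappa$. Hence, with $f_0=0$,

$$\sigma_\kappa(A)=\max_{B\in\Phi_\kappa}\{\langle A,B\rangle-f_{\kappa-1}(A)\} \tag{1.1}$$

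is a maximum of concave minorants. They also observe that the smallest singular value, unlike the smallest eigenvalue of a symmetric matrix, is not itself concave.

The minorants in (1.1) can be improved. For fixed $\kappa\ge2$, the probability that a given one is positive at a Gaussian matrix tends to zero as $m+n$ grows. The smallest eigenvalue of the symmetric part of a $\kappa\times\kappa$ block is also a concave minorant, by an inequality of Fan and Hoffman [5]. It is positive with probability at least $e^{-17\kappa^2}$ for all $m$ and $n$. Since it ignores most entries of a large matrix, one might expect much better minorants to exist. We show that the order $\kappa^2$ in the exponent cannot be improved.

The reason is a general property of convex sets of matrices. For every nonempty convex $K\subseteq\mathbb R^{m\times n}$,

$$\min_{A\in K}\operatorname{rank}A\le 4000\,\big(\mathbb E\operatorname{dist}(G,K)^2\big)^{1/2}. \tag{1.2}$$

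The corresponding statement for vectors, with the number of nonzero entries in place of the rank, is false. So (1.2) cannot be obtained by the usual passage from diagonal matrices to general ones.

The closest earlier result is Meshulam's theorem [9] that an affine space of matrices of rank at least $\kappa$ has codimension at least $\kappa(\kappa+1)/2$. The extremal spaces were classified by de Seguins Pazzis [15]. Inequality (1.2) extends this theorem, up to the constant, from affine spaces to all convex sets. The bounds of Barvinok [2] and Pataki [11] give positive semidefinite solutions of rank $O(\sqrt d)$ to feasible systems of $d$ linear equations, and approximate versions follow from Gaussian sampling [16]. These bounds count constraints, whereas (1.2) allows infinitely many. Kovalsky, Aigerman, Basri and Lipman [7] construct convex sets with bounded extreme singular values that are maximal under inclusion. Maximality under inclusion does not bound the measure of competing sets.

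Section 2 collects four estimates, and Section 3 uses them to prove (1.2). Section 4 gives the consequences for concave minorants and the examples showing optimality. Section 5 counts the minorants needed in a finite version of (1.1), first for typical matrices and then for square matrices with bounded condition number. The numerical constants have not been optimized, and we do not determine their best values.

All matrices are real and $p=\min\{m,n\}$. We write $\langle A,B\rangle=\operatorname{tr}(AB^T)$, and $\|\cdot\|$ and $\operatorname{dist}$ refer to this inner product. The spectral norm is written $\sigma_1$. For square $A$, put $\operatorname{sym}A=(A+A^T)/2$. The leading $\kappa\times\kappa$ block of $A$ is $A_{[\kappa]}$. A standard Gaussian matrix has independent $N(0,1)$ entries. Such a matrix is denoted by $G$ and its law by $\gamma$.

For a nonempty convex set $K$, put

$$\operatorname{cd}(K)=\mathbb E\operatorname{dist}(G,K)^2 .$$

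This is called the *Gaussian codimension* of $K$ in [18]. For a closed convex cone $C$, let $\Pi_C$ be the nearest point map onto $C$, and put

$$\rho_C(X)=\|\Pi_CX\|=\max\{\langle B,X\rangle:B\in C,\ \|B\|\le1\},\qquad \delta(C)=\mathbb E\rho_C(G)^2 .$$

The number $\delta(C)$ is the *statistical dimension* of $C$ [1]. A nonzero cone contains a ray, so it has $\delta(C)\ge1/2$. Finally, $c_0=4000$.

## 2. Bounds on projections and Gaussian matrices

We use three standard facts. The first is the Chevet–Gordon inequality [6, Proposition 10.1]: for fixed matrices $S$ and $T$,

$$\mathbb E\sigma_1(SGT)\le\sigma_1(S)\|T\|+\|S\|\sigma_1(T). \tag{2.1}$$

In particular $\mathbb E\sigma_1(G)\le2\sqrt n$ when $G$ is $n\times n$.

The second is Talagrand's inequality [17]. A random matrix $X$ with law $\nu\ll\gamma$ can be coupled with $G$ so that $\mathbb E\|X-G\|^2\le2\int\log(d\nu/d\gamma)\,d\nu$. Taking $\nu$ to be $\gamma$ conditioned on a convex set $K$ of positive measure gives

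$$\gamma(K)\le e^{-\operatorname{cd}(K)/2}. \tag{2.2}$$

The third is that, if $\mathcal S=-\mathcal S$ is measurable, then

$$\gamma(X+\mathcal S)=e^{-\|X\|^2/2}\int_{\mathcal S}\cosh\langle X,A\rangle\,d\gamma(A)\ge e^{-\|X\|^2/2}\gamma(\mathcal S). \tag{2.3}$$

**Proposition 2.1.** *If $C'\subseteq C$ are closed convex cones, then for every $X$,*

$$\|\Pi_CX-\Pi_{C'}X\|^2\le\|\Pi_CX\|^2-\|\Pi_{C'}X\|^2 .$$

**Proof.** Put $B=\Pi_CX$ and $B'=\Pi_{C'}X$. Since $B'\in C$, we have $\langle X-B,B'\rangle\le0$. Thus $\langle B,B'\rangle\ge\langle X,B'\rangle=\|B'\|^2$. Now expand $\|B-B'\|^2$. □

The next proposition shows that an affine function of $G$ carries at least half of the mean square of $\Pi_CG$. The integration by parts in its proof is familiar from shape restricted regression [10].

**Proposition 2.2.** *Let $C$ be a closed convex cone and $B=\Pi_CG$. Let $L$ be the orthogonal projection of $B$, in $L^2(\gamma;\mathbb R^{m\times n})$, onto the affine functions of $G$. Then*

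$$\tfrac12\delta(C)\le\mathbb E\|L\|^2=\mathbb E\langle B,L\rangle\le\delta(C).$$

**Proof.** Only the first inequality needs proof. The map $\Pi_C$ satisfies

$$\|\Pi_CX-\Pi_CY\|^2\le\langle\Pi_CX-\Pi_CY,X-Y\rangle .$$

It is therefore Lipschitz, and its derivative $J$, which exists almost everywhere, satisfies $\|JH\|^2\le\langle JH,H\rangle$ for all $H$. Summing over an orthonormal basis gives $\|J\|_{HS}^2\le\operatorname{tr}J$. Gaussian integration by parts gives $\mathbb E\operatorname{tr}J(G)=\mathbb E\langle G,B\rangle=\delta(C)$.

Let $B=\sum_{j\ge0}B_j$ be the Hermite expansion of $B$ by degree, so that $L=B_0+B_1$. By the Hermite formula for the mean square of a gradient [3],

$$\sum_{j\ge1}j\,\mathbb E\|B_j\|^2=\mathbb E\|J(G)\|_{HS}^2\le\delta(C).$$

So the terms with $j\ge2$ contribute at most $\delta(C)/2$ to $\mathbb E\|B\|^2=\delta(C)$. □

**Proposition 2.3.** *Let $W$ be a matrix valued affine function of $G$, and put $P=\mathbb EWW^T$ and $Q=\mathbb EW^TW$. Then*

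$$\mathbb E\sum_j\sigma_j(W)^4\le\operatorname{tr}P^2+2\operatorname{tr}Q^2 .$$

**Proof.** Write $W=A_0+\sum_{i\ge1}g_iA_i$ with independent standard normal $g_i$. Then $P=\sum_{i\ge0}A_iA_i^T$ and $Q=\sum_{i\ge0}A_i^TA_i$.

If $A_0$ is replaced by $sA_0$, the quantity $\mathbb E\operatorname{tr}(WW^TWW^T)$ becomes an even polynomial $a+bs^2+cs^4$ with $c\ge0$. It therefore does not decrease when $A_0$ is replaced by $g_0A_0$, where $g_0$ is a further independent standard normal variable. After this replacement, Wick's formula gives the value

$$\sum_{i,j\ge0}\Big[\operatorname{tr}(A_iA_i^TA_jA_j^T)+\|A_iA_j^T\|^2+\operatorname{tr}\big((A_iA_j^T)^2\big)\Big].$$

The first terms sum to $\operatorname{tr}P^2$ and the second to $\operatorname{tr}Q^2$. Each third term is at most the corresponding second term. □

The last estimate compares the error of a random low rank approximation with Gaussian noise. It uses the standard decoupling of Gaussian quadratic forms [12].

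**Proposition 2.4.** *Let $C$ be a closed convex cone, let $\Theta\in\mathbb R^{m\times n}$ be fixed, and let $Z$ be an $m\times r$ standard Gaussian matrix. Then*

$$\mathbb E\,\rho_C\Big(\Theta-\frac1rZZ^T\Theta\Big)\le\frac{2\sqrt{\delta(C)}}{r}\big(\|\Theta\|+\sqrt r\,\sigma_1(\Theta)\big).$$

**Proof.** Let $Z'$ be an independent copy of $Z$. The matrices $X=(Z'+Z)/\sqrt2$ and $Y=(Z'-Z)/\sqrt2$ are independent and standard Gaussian, and

$$Z'Z'^T-ZZ^T=XY^T+YX^T.$$

Since $\mathbb EZ'Z'^T=rI_m$ and $\rho_C$ is sublinear, Jensen's inequality gives

$$\mathbb E\rho_C\Big(\Theta-\frac1rZZ^T\Theta\Big)\le\frac1r\,\mathbb E\rho_C\big((Z'Z'^T-ZZ^T)\Theta\big)\le\frac2r\,\mathbb E\rho_C(XY^T\Theta).$$

Fix $Y$, and put $H=Y^T\Theta$ and $s=\sigma_1(H)$. If $G$ is independent of $X$, then $XH+G(s^2I_n-H^TH)^{1/2}$ has the law of $sG$. By Jensen's inequality again,

$$\mathbb E_X\rho_C(XH)\le s\,\mathbb E\rho_C(G)\le s\sqrt{\delta(C)}.$$

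Finally, $\mathbb E\sigma_1(Y^T\Theta)\le\|\Theta\|+\sqrt r\,\sigma_1(\Theta)$ by (2.1). □

## 3. A rank bound for convex sets

For subspaces $\mathcal U\subseteq\mathbb R^m$ and $\mathcal V\subseteq\mathbb R^n$, define the subcone

$$C[\mathcal U,\mathcal V]=\{B\in C:\ B^Tu=0\text{ for all }u\in\mathcal U,\ \ Bv=0\text{ for all }v\in\mathcal V\}.$$

The main step is to remove a fixed fraction of the statistical dimension with subspaces of dimension $O(\sqrt{\delta(C)})$. We first remove the row and column directions in which the affine part of $\Pi_CG$ is concentrated. What remains of the affine part has well spread singular values, and a random subspace handles it.

**Proposition 3.1.** *Let $C\ne\{0\}$ be a closed convex cone in $\mathbb R^{m\times n}$. Put $\delta=\delta(C)$ and $r=\lceil81\sqrt\delta\,\rceil$. There are subspaces with $\dim\mathcal U\le2r$ and $\dim\mathcal V\le r$ such that*

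$$\delta(C[\mathcal U,\mathcal V])\le\tfrac78\,\delta .$$

**Proof.** Let $B$ and $L$ be as in Proposition 2.2. Let $\mathcal U_0$ and $\mathcal V$ be spanned by the eigenvectors of $\mathbb ELL^T$ and $\mathbb EL^TL$, respectively, whose eigenvalues exceed $\delta/r$. Both matrices have trace at most $\delta$, so both subspaces have dimension at most $r$.

Let $R_1$ and $R_2$ be the orthogonal projections onto $\mathcal U_0^\perp$ and $\mathcal V^\perp$, and put $W=R_1LR_2$. In the positive semidefinite order,

$$\mathbb EWW^T\le R_1(\mathbb ELL^T)R_1\le\frac\delta rI_m,\qquad \mathbb EW^TW\le R_2(\mathbb EL^TL)R_2\le\frac\delta rI_n .$$

Both left sides have trace at most $\delta$. Proposition 2.3 therefore gives $\mathbb E\sum_j\sigma_j(W)^4\le3\delta^2/r$.

Put $\tau=\sqrt r/18$. Obtain $\Theta$ from $W$ by replacing each singular value $s$ by $\min\{s,\tau\}$, keeping the singular vectors. Then

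$$\|\Theta\|\le\|L\|,\qquad \sqrt r\,\sigma_1(\Theta)\le r/18. \tag{3.1}$$

Since $\max\{s-\tau,0\}\le s^2/(4\tau)$ and $r^2\ge81^2\delta$,

$$\mathbb E\|W-\Theta\|^2\le\frac{3\delta^2}{16r\tau^2}=\frac{243\,\delta^2}{4r^2}\le\frac\delta{100}. \tag{3.2}$$

Now let $Z$ be an $m\times r$ standard Gaussian matrix independent of $G$, and put

$$\mathcal U=\mathcal U_0+\operatorname{range}Z,\qquad C'=C[\mathcal U,\mathcal V],\qquad B'=\Pi_{C'}G .$$

The matrix $B'$ is a Borel function of $(G,Z)$. Indeed, it is the limit as $j\to\infty$ of the minimizers of $\|G-X\|^2+j\|Z^TX\|^2$ over $X\in C[\mathcal U_0,\mathcal V]$, and these depend continuously on $(G,Z)$.

We have $B'=R_1B'R_2$ and $Z^TB'=0$. Also $B'\in C$, and $\|B'\|\le\|B\|$ by Proposition 2.1. Hence

$$\begin{aligned}\langle B',L\rangle=\langle B',W\rangle&=\langle B',W-\Theta\rangle+\Big\langle B',\Theta-\frac1rZZ^T\Theta\Big\rangle\\ &\le\|B\|\Big(\|W-\Theta\|+\rho_C\Big(\Theta-\frac1rZZ^T\Theta\Big)\Big).\end{aligned}$$

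The matrices $B$, $W$ and $\Theta$ depend only on $G$. We average first over $Z$, using Proposition 2.4 and (3.1). We then average over $G$, using the Cauchy–Schwarz inequality and (3.2). This gives

$$\mathbb E\langle B',L\rangle\le\mathbb E\Big[\|B\|\Big(\|W-\Theta\|+\frac{2\sqrt\delta}r\|L\|+\frac{\sqrt\delta}9\Big)\Big]\le\Big(\frac1{10}+\frac2{81}+\frac19\Big)\delta<\frac\delta4 .$$

Fix a value of $Z$ for which $\mathbb E_G\langle B',L\rangle\le\delta/4$. Put $\ell=(\mathbb E\|L\|^2)^{1/2}$. By Proposition 2.2, $\mathbb E\langle B,L\rangle=\ell^2$ and $\delta/4\le\ell^2/2$. The Cauchy–Schwarz inequality and Proposition 2.1 now give

$$\frac{\ell^2}2\le\mathbb E_G\langle B-B',L\rangle\le\ell\sqrt{\delta-\delta(C')} .$$

Thus $\delta-\delta(C')\ge\ell^2/4\ge\delta/8$. □

**Theorem 3.2.** *For every closed convex cone $C\subseteq\mathbb R^{m\times n}$ there are subspaces $\mathcal U$ and $\mathcal V$ such that*

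$$C[\mathcal U,\mathcal V]=\{0\},\qquad \dim\mathcal U+\dim\mathcal V\le c_0\sqrt{\delta(C)} .$$

**Proof.** Put $C_0=C$. As long as $C_j\neq\{0\}$, use Proposition 3.1 to define $C_{j+1}=C_j[\mathcal U_j,\mathcal V_j]$. Then $\delta(C_j)\le(7/8)^j\delta(C)$. A nonzero cone has statistical dimension at least $1/2$, so the process reaches $\{0\}$. For the same reason, at each step

$$\dim\mathcal U_j+\dim\mathcal V_j\le3\big(81\sqrt{\delta(C_j)}+1\big)\le249\sqrt{\delta(C_j)} .$$

Take $\mathcal U=\sum_j\mathcal U_j$ and $\mathcal V=\sum_j\mathcal V_j$. Since $\sqrt{7/8}\le15/16$, their dimensions add up to at most $249\cdot16\sqrt{\delta(C)}\le c_0\sqrt{\delta(C)}$. □

**Theorem 3.3.** *Every nonempty convex set $K\subseteq\mathbb R^{m\times n}$ contains a matrix of rank at most $c_0\sqrt{\operatorname{cd}(K)}$. If $\gamma(K)>0$, this rank is at most $c_0\sqrt{2\log(1/\gamma(K))}$.*

**Proof.** Let $C=\{B:\langle B,A\rangle\le0\text{ for all }A\in K\}$. If $A\in K$, $B\in C$ and $\|B\|\le1$, then

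$$\langle B,X\rangle\le\langle B,X-A\rangle\le\|X-A\|.$$

Hence $\rho_C(X)\le\operatorname{dist}(X,K)$, and so $\delta(C)\le\operatorname{cd}(K)$.

Take $\mathcal U$ and $\mathcal V$ from Theorem 3.2, and consider the linear space

$$\mathcal T=\{X+Y:\operatorname{range}X\subseteq\mathcal U,\ \operatorname{range}Y^T\subseteq\mathcal V\}.$$

Its elements have rank at most $\dim\mathcal U+\dim\mathcal V$, and $C\cap\mathcal T^\perp=C[\mathcal U,\mathcal V]=\{0\}$.

Suppose that $K\cap\mathcal T=\emptyset$. By separation [14, Theorem 11.3], there is $B\ne0$ with $\langle B,A\rangle\le\langle B,X\rangle$ for all $A\in K$ and $X\in\mathcal T$. A linear function bounded below on $\mathcal T$ vanishes there. Hence $B\in\mathcal T^\perp$, and then $B\in C$, a contradiction. So $K$ meets $\mathcal T$. The last assertion follows from (2.2). □

If $K$ is an affine space of codimension $d$, then $\operatorname{cd}(sK)=d+s^2\operatorname{dist}(0,K)^2$ for $s>0$. Letting $s\to0$ gives a matrix of rank at most $c_0\sqrt d$ in $K$, which is Meshulam's bound up to the constant. For inequalities that hold with a margin, the number of constraints enters only through its logarithm.

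**Corollary 3.4.** *Let $A,B_1,\dots,B_N$ have Frobenius norm one, and suppose that $\langle A,B_i\rangle\ge\varepsilon>0$ for all $i$. Then some matrix $X$ of rank at most $2c_0\sqrt{\log(2N)}/\varepsilon$ satisfies $\langle X,B_i\rangle>0$ for all $i$.*

**Proof.** Let $K$ be the solution set of these strict inequalities, and put $M=\max_i|\langle G,B_i\rangle|$. Then $G+sA\in K$ for every $s>M/\varepsilon$, so $\operatorname{cd}(K)\le\mathbb EM^2/\varepsilon^2$. Also $\mathbb Ee^{M^2/4}\le\sqrt2N$, so $\mathbb EM^2\le4\log(2N)$. Apply Theorem 3.3. □

## 4. Concave lower bounds

For $1\le\kappa\le p$, define

$$\psi_\kappa(A)=\lambda_{\min}(\operatorname{sym}A_{[\kappa]})=\min_{\|x\|=1}x^TA_{[\kappa]}x .$$

This function is concave, and $\psi_\kappa(A)\le\sigma_\kappa(A_{[\kappa]})\le\sigma_\kappa(A)$. At every level $t\ge0$ it is an optimal concave minorant, up to absolute constants in the exponent.

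**Theorem 4.1.** *Let $1\le\kappa\le p$ and $t\ge0$.*

(a) *If $K\subseteq\mathbb R^{m\times n}$ is convex and $\sigma_\kappa>t$ on $K$, then*

$$\gamma(K)\le\exp\Big(-\frac12\max\Big\{\frac{\kappa^2}{c_0^2},\ \kappa t^2\Big\}\Big).$$

*In particular, this bounds $\mathbb P(\varphi(G)>t)$ for every concave minorant $\varphi$ of $\sigma_\kappa$.*

(b) *The minorant $\psi_\kappa$ satisfies*

$$\mathbb P(\psi_\kappa(G)>t)\ge\exp(-17\kappa^2-\kappa t^2),\qquad \operatorname{cd}(\{\psi_\kappa>0\})=\frac{\kappa(\kappa+1)}4 .$$

**Proof.** (a) We may assume $K\ne\emptyset$. Every element of $K$ has rank at least $\kappa$, so $\operatorname{cd}(K)\ge\kappa^2/c_0^2$ by Theorem 3.3. The function $\operatorname{dist}(\cdot,K)^2$ is convex, so Jensen's inequality gives $\operatorname{cd}(K)\ge\operatorname{dist}(0,K)^2\ge\kappa t^2$. Now apply (2.2). For the last assertion take $K=\{\varphi>t\}$.

(b) The set $\mathcal S=\{H\in\mathbb R^{\kappa\times\kappa}:\sigma_1(H)<4\sqrt\kappa\}$ has measure at least $1/2$, by (2.1) and Markov's inequality. If $A_{[\kappa]}\in(t+4\sqrt\kappa)I_\kappa+\mathcal S$, then $\psi_\kappa(A)>t$. By (2.3),

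$$\mathbb P(\psi_\kappa(G)>t)\ge\tfrac12e^{-\kappa(t+4\sqrt\kappa)^2/2}\ge e^{-17\kappa^2-\kappa t^2}.$$

The squared distance from $G$ to $\{\psi_\kappa>0\}$ is the sum of the squares of the negative eigenvalues of $\operatorname{sym}G_{[\kappa]}$. By symmetry its mean is $\frac12\mathbb E\|\operatorname{sym}G_{[\kappa]}\|^2=\kappa(\kappa+1)/4$. □

Part (b) shows that both bounds in Theorem 3.3 have the correct order, and that the best value of $c_0$ lies between $2$ and $4000$. For this example, Dean and Majumdar [4] calculate the finer asymptotics $\log\mathbb P(\psi_\kappa(G)>0)\sim-\frac14\kappa^2\log3$.

**Remark 4.2.** Sets of the optimal order need not depend on a small block. For $2\le\kappa\le n$, consider the convex cone

$$K=\{A\in\mathbb R^{n\times n}:\operatorname{tr}A>f_{\kappa-1}(A)\}.$$

Since $\operatorname{tr}A\le f_n(A)$ by [13, Theorem 2.3], its elements have rank at least $\kappa$. The variable $g=\operatorname{tr}G/\sqrt n$ is standard normal, and $f_{\kappa-1}(G)/\sqrt n\to2(\kappa-1)$ in probability as $n\to\infty$. Thus $\gamma(K)\to\mathbb P(g>2\kappa-2)$, whose logarithm is of order $-\kappa^2$.

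The analogous cone of vectors is $\{x\in\mathbb R^n:\sum_ix_i>(\kappa-1)\max_i|x_i|\}$. Its elements have at least $\kappa$ nonzero entries. Yet its Gaussian measure tends to $1/2$, because the sum has size $\sqrt n$ and the maximum has size $\sqrt{\log n}$. So Theorem 3.3 has no analogue for sparse vectors.

**Remark 4.3.** Theorem 3.3 holds for a convex set $K$ of symmetric matrices, with $\operatorname{sym}G$ in place of $G$ and $2c_0$ in place of $c_0$. To see this, apply it to $\{A:\operatorname{sym}A\in K\}$ and use $\operatorname{rank}(\operatorname{sym}A)\le2\operatorname{rank}A$.

In contrast with [2] and [11], positive semidefiniteness cannot also be preserved. Consider the symmetric matrices of order $n+1$ with $a_{n+1,n+1}<\eta\lambda_{\min}(A_{[n]})$, where $\eta>0$. This convex set contains positive definite matrices, and its measure tends to $1/2$ as $\eta\to0$. However, all its positive semidefinite elements have rank at least $n$.

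## 5. Max characterizations and the smallest singular value

We now allow a maximum of finitely many concave minorants. For nonzero $Y\in\mathbb R^{n\times n}$, define

$$\varphi_Y(A)=\min_{\|x\|=1}\frac{\langle Yx,Ax\rangle}{\sigma_1(Y)},\qquad A\in\mathbb R^{n\times n}.$$

This is a positively homogeneous concave minorant of $\sigma_n$, and it is $1$-Lipschitz in the spectral norm. Orthogonal matrices $Y$ give the lower bounds used in [7]. For nonsingular $A$, put

$$\omega(A)=\prod_{i<j}\big(\sigma_i(A)/\sigma_j(A)\big)^{1/2}.$$

**Proposition 5.1.** *If $A\in\mathbb R^{n\times n}$ is nonsingular and $Y$ is standard Gaussian, then*

$$\mathbb P\big(\varphi_Y(A)\ge\sigma_n(A)/3\big)\ge\frac{e^{-128n^2}}{2\,\omega(A)} .$$

**Proof.** By orthogonal invariance we may take $A=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. Let $\mathcal S$ be the set of $H$ for which both $H$ and $\Sigma^{1/2}H\Sigma^{-1/2}$ have spectral norm at most $8\sqrt n$.

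Take $H$ with independent centered normal entries of variances $\min\{1,\sigma_j/\sigma_i\}$. Then each of these two matrices has independent centered normal entries of variance at most one. By Jensen's inequality and (2.1), each has expected spectral norm at most $2\sqrt n$. Markov's inequality gives $\mathbb P(H\in\mathcal S)\ge1/2$. The density of $H$ is at most $\omega(A)$ times the standard Gaussian density, so $\gamma(\mathcal S)\ge1/(2\omega(A))$.

By (2.3), the event $Y\in16\sqrt n\,I_n+\mathcal S$ has at least the stated probability. On this event $\sigma_1(Y)\le24\sqrt n$. Moreover, for a unit vector $x$ and $z=\Sigma^{1/2}x$,

$$\langle Yx,\Sigma x\rangle=z^T\Sigma^{1/2}Y\Sigma^{-1/2}z\ge8\sqrt n\,\|z\|^2\ge8\sqrt n\,\sigma_n .$$

Hence $\varphi_Y(A)\ge\sigma_n/3$. □

**Theorem 5.2.** *Let $1\le\kappa\le p$. Let $N$ be the least number of concave minorants of $\sigma_\kappa$ on $\mathbb R^{m\times n}$ whose maximum is positive on a set of Gaussian measure at least $1/2$. Then*

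$$\tfrac12\exp\big(\kappa^2/(2c_0^2)\big)\le N\le\exp(135\kappa^2).$$

**Proof.** The lower bound follows from Theorem 4.1(a) and the union bound.

For the upper bound put $H=G_{[\kappa]}$. The variable $(\det H)^2$ has the law of a product of independent variables $\chi_1^2,\dots,\chi_\kappa^2$. Concavity of the logarithm gives

$$\mathbb E\log\chi_j^2\ge\log j+\mathbb E\log\chi_1^2\ge\log j-2.$$

Hence $\mathbb E\log|\det H|\ge\frac12(\kappa\log\kappa-3\kappa)$. Also $\mathbb E\log\sigma_1(H)\le\log(2\sqrt\kappa)$, and

$$0\le\log\omega(H)\le\frac\kappa2\big(\kappa\log\sigma_1(H)-\log|\det H|\big).$$

Thus $\mathbb E\log\omega(H)\le1.1\kappa^2$, and $\omega(H)\le e^{5\kappa^2}$ with probability at least $3/4$.

Take $\lceil4e^{133\kappa^2}\rceil\le e^{135\kappa^2}$ independent standard Gaussian $\kappa\times\kappa$ matrices $Y_i$, and use the minorants $A\mapsto\varphi_{Y_i}(A_{[\kappa]})$. By Proposition 5.1, the set where their maximum is positive has expected measure at least $\frac34(1-e^{-2})>\frac12$. Some choice of the $Y_i$ therefore suffices. □

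For square matrices of bounded condition number we can find the exact exponent of growth. Let $\mathcal M_h$ be the set of nonsingular $n\times n$ matrices with $\sigma_1/\sigma_n\le h$. The lower bound below exhibits many matrices, no two of which lie in one admissible convex set. This is the idea of the midpoint lemma of Lubin, Vielma and Zadik [8].

**Theorem 5.3.** *Let $n\ge2$, $h\ge16$ and $q=\lfloor n^2/4\rfloor$.*

(a) *Every cover of $\mathcal M_h$ by convex sets of nonsingular matrices has at least $(h/64)^{q/2}$ members. Hence at least this many concave minorants of $\sigma_n$ are needed for their maximum to be positive on $\mathcal M_h$.*

(b) *There are $N\le e^{129n^2}h^{q/2}\log h$ matrices $Y_i$ such that*

$$\tfrac14\sigma_n(A)\le\max_{i\le N}\varphi_{Y_i}(A)\le\sigma_n(A)\qquad\text{for all }A\in\mathcal M_h .$$

**Proof.** (a) Put $a=\lfloor n/2\rfloor$, $b=n-a$ and $\varepsilon=16/h\le1$. For $X\in\mathbb R^{a\times b}$ with $\sigma_1(X)\le1$, define

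$$A_X=\begin{bmatrix}I_a&0\\-X^T&I_b\end{bmatrix}\begin{bmatrix}I_a&0\\0&\varepsilon I_b\end{bmatrix}\begin{bmatrix}I_a&X\\0&I_b\end{bmatrix}=\begin{bmatrix}I_a&X\\-X^T&\varepsilon I_b-X^TX\end{bmatrix}.$$

The two triangular factors and their inverses have spectral norm at most $2$, so $A_X\in\mathcal M_h$. The Schur complement of $I_a$ in $(1-s)A_X+sA_{X'}$ is

$$\varepsilon I_b-s(1-s)(X-X')^T(X-X').$$

If $\sigma_1(X-X')\ge2\sqrt\varepsilon$, this is singular for some $s\in(0,1)$. In that case no member of the cover contains both $A_X$ and $A_{X'}$.

The spectral norm unit ball of $\mathbb R^{a\times b}$ has dimension $ab=q$. By comparison of volumes, a maximal $2\sqrt\varepsilon$-separated subset of it has at least $(2\sqrt\varepsilon)^{-q}=(h/64)^{q/2}$ points. This proves the first assertion. For the second, apply it to the sets where the minorants are positive.

(b) For $A\in\mathcal M_h$,

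$$\omega(A)^2=\prod_{l=1}^{n-1}\big(\sigma_l(A)/\sigma_{l+1}(A)\big)^{l(n-l)}\le h^q .$$

So the probability in Proposition 5.1 is at least $\alpha=\frac12e^{-128n^2}h^{-q/2}$.

By homogeneity it is enough to treat $\{A\in\mathcal M_h:\sigma_n(A)=1\}$. This set contains a $1/12$-net, in the spectral norm, with at most $(1+24h)^{n^2}\le h^{3n^2}$ points. Take $N=\lfloor3n^2\alpha^{-1}\log h\rfloor+1$ independent standard Gaussian matrices $Y_i$. The probability that $\max_i\varphi_{Y_i}<1/3$ at some point of the net is at most $h^{3n^2}e^{-N\alpha}<1$.

Fix matrices $Y_i$ for which this does not happen. The Lipschitz property gives $\max_i\varphi_{Y_i}\ge\frac13-\frac1{12}=\frac14$ on the whole set. Finally,

$$N\le7n^2e^{128n^2}h^{q/2}\log h\le e^{129n^2}h^{q/2}\log h .\qquad\square$$

For fixed $n$, the two bounds in Theorem 5.3 differ by a factor of order $\log h$. We do not know whether this factor is needed. We also do not know whether every nonempty convex set of matrices of rank at least $\kappa$ satisfies $\operatorname{cd}(K)\ge\kappa(\kappa+1)/4$, which by Theorem 4.1(b) would be the exact convex counterpart of Meshulam's theorem.
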